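# Admissibility of the Maximum Likelihood Estimator of Selected Cell Means in Poisson Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which sets of cells of a Poisson decomposable graphical model the maximum likelihood estimator of the means is admissible. Under the normalized squared error loss these are exactly the single cells. Under the squared error loss the answer depends on the edges of the marginal polytope. The estimator is inadmissible whenever one selected cell is adjacent to two others. We prove the converse for all sets of at most three cells, for all level sets of sums of clique functions, and for all sets in models with at most two cliques. In particular, the diagonal of an independence table of any size shows no Stein effect. On the other hand, there are three cells of a $2\times2\times2$ table for which the estimator is inadmissible, although no improvement can be established by a pointwise comparison of unbiased risk estimates.

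*Keywords and phrases:* admissibility, chordal graph, contingency table, marginal polytope, nuisance parameter, recurrence, Stein effect, unbiased estimate of risk.

## 1 Introduction

This article asks which sets of cells of a contingency table show the Stein effect. Let $\Delta=\{1,\dots,J\}$ be the vertex set of a chordal graph $\mathcal G$ with set of cliques $\mathcal C$. Each variable $\delta\in\Delta$ has a finite set $\mathcal I_\delta$ of at least two levels, and $\mathcal I=\prod_\delta\mathcal I_\delta$ is the set of cells. The restriction of a cell $i$ to $V\subset\Delta$ is written $i_V$. In the Poisson decomposable graphical model the counts are independent and
$$x(i)\sim\mathrm{Po}(\lambda(i)),\qquad \log\lambda(i)=\sum_{C\in\mathcal C}\theta_C(i_C),$$
with unrestricted functions $\theta_C$. The whole table is observed, but only the means in a nonempty set $B\subset\mathcal I$ are estimated. We use the squared error loss and its normalized version,
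$$L_0=\sum_{i\in B}(\hat\lambda(i)-\lambda(i))^2,\qquad L_1=\sum_{i\in B}\frac{(\hat\lambda(i)-\lambda(i))^2}{\lambda(i)}.$$
We call $B$ *admissible* under a loss if the maximum likelihood estimator (MLE) of $\{\lambda(i)\}_{i\in B}$ is admissible.

In the saturated model only the size of $B$ matters. The Stein effect begins at two cells under $L_1$ (Clevenson and Zidek [6]) and at three cells under $L_0$ (Peng [16]; see also Brown and Hwang [5]). Johnstone [11, 12] related admissibility for Poisson means to the recurrence of birth and death chains, in analogy with Brown [3].

For decomposable models, Hara and Takemura [8, 9, 10] constructed estimators which dominate the MLE of the whole table under $L_1$. Their risk comparisons sum over all cells, so they do not tell where in the table the effect arises. When the total count is fixed, Meeden, Geyer, Lang and Funo [15] showed that the MLE is admissible. For a proper subset $B$ the problem generally has nuisance parameters. Portnoy [17] and Berger [1] found that nuisance parameters can cause inadmissibility in location problems.

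To describe our results we need three definitions.

- Two distinct cells $i,j$ are *adjacent* if $D(i,j)=\{\delta:i_\delta\ne j_\delta\}$ induces a connected subgraph of $\mathcal G$. These pairs are the edges of the marginal polytope.
- A *fork* is a set of three cells, one of which is adjacent to the other two.
- A *level set* is a set of the form $\{i:\sum_{C\in\mathcal C}f_C(i_C)=0\}$ with real functions $f_C$.

We show that under $L_1$ the admissible sets are the single cells. Under $L_0$, every set containing a fork is inadmissible, and every subset of a level set without forks is admissible. Consequently,
$$B\text{ is admissible under }L_0\iff B\text{ contains no fork}$$
whenever $B$ is a level set, or $|B|\le3$, or $\mathcal G$ has at most two cliques. For one clique this is Peng's theorem. The equivalence does not extend to all sets in all models, and we do not classify the remaining sets (Remark 6.1).

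Two consequences have no counterpart in the saturated model. First, admissible sets can contain arbitrarily many functionally independent means. Second, some forks are inadmissible although the usual recurrence criterion suggests the opposite.

Section 2 collects facts on the model and its faces. Section 3 expresses differences of Bayes risks by an energy. Sections 4 and 5 treat admissibility and inadmissibility, respectively. Section 6 gives the classification and some examples.

## 2 Preliminary facts on the model and its faces

We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the model and on $B$.

### 2.1 The sufficient statistic and the MLE

Fix a perfect sequence $C_1,\dots,C_K$ of the cliques, with separators $S_2,\dots,S_K$, which may be empty. Let $V$ run over the list $C_1,\dots,C_K,S_2,\dots,S_K$. Put $\epsilon_V=1$ for cliques and $\epsilon_V=-1$ for separators, so that $\sum_V\epsilon_V=1$.

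Let $\Omega$ be the set of marginal cells $\omega=(V,i_V)$, with $\epsilon_\omega=\epsilon_V$. Let $a_i\in\{0,1\}^\Omega$ indicate the marginal cells of $i$. Then $\lambda(i)=e^{\theta\cdot a_i}$ with $\theta\in\mathbb R^\Omega$, and $t=\sum_ix(i)a_i$ is sufficient. Denote its range by $\mathcal T$. The total count $n=n(t)$ is linear in $t$. Since the losses are convex, we consider only estimators which are functions of $t$.

The distribution of $t$ and the MLE $u_i$ of $\lambda(i)$ are (Lauritzen [13], Hara and Takemura [10])
$$P_\theta(t)=Z(t)\,e^{\theta\cdot t-\sum_i\lambda(i)},\qquad Z(t)=\prod_{\omega}(t(\omega)!)^{-\epsilon_\omega},\qquad u_i(t)=\prod_Vt(i_V)^{\epsilon_V}.$$
Here $u_i(t)=0$ if some $t(i_V)=0$. Otherwise $t-a_i\in\mathcal T$. We have
$$\sum_iu_i(t)a_i=t,\qquad \lambda(i)P_\theta(t)=u_i(t+a_i)P_\theta(t+a_i).\tag{1}$$
In particular $\sum_iu_i=n$ and $u_i\le t(i_V)$.

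### 2.2 Faces

For $T\subset\mathcal I$, let $\langle T\rangle$ be the set of cells $l$ such that, for every clique $C$, some cell of $T$ agrees with $l$ on $C$. A *face* is a set $F$ with $\langle F\rangle=F$. The sets
$$\mathcal T_F=\{t\in\mathcal T: u_i(t)>0\text{ exactly for }i\in F\},$$
with $F$ a face, partition $\mathcal T$. A point of $\mathcal T$ belongs to $\mathcal T_F$ exactly when its support is the set $\Omega_F$ of marginal cells of members of $F$.

Choose $\eta_F\in\mathbb R^\Omega$ so that $\eta_F\cdot a_l$ is the number of cliques $C$ with $(C,l_C)\notin\Omega_F$. This number is $0$ on $F$ and between $1$ and $K$ off $F$. Replacing $\theta$ by $\theta-s\eta_F$ and letting $s\to\infty$ gives the *face model*, in which $\lambda(l)=0$ off $F$. It is parametrized by $\Theta_F=\operatorname{span}\{a_l:l\in F\}$. Write $d(F)=\dim\Theta_F$.

For $F\neq\emptyset$ and $t\in\mathcal T_F$ define
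$$M(t)=\prod_{\omega\in\Omega_F}\Gamma(t(\omega))^{\epsilon_\omega},\qquad m(t)=Z(t)M(t)=\prod_{\omega\in\Omega_F}t(\omega)^{-\epsilon_\omega}.$$
For $i\in F$ these functions satisfy
$$M(t+a_i)=u_i(t)M(t),\qquad m(t+a_i)u_i(t+a_i)=m(t)u_i(t).\tag{2}$$
The integral in the next lemma is essentially the hyper Dirichlet normalizing constant of Dawid and Lauritzen [7].

**Lemma 2.1.** *For a nonempty face, $d(F)=\sum_{\omega\in\Omega_F}\epsilon_\omega$. With a suitable normalization of Lebesgue measure,*
$$M(t)=\int_{\Theta_F}\exp\Big(\theta\cdot t-\sum_{l\in F}e^{\theta\cdot a_l}\Big)d\theta,\qquad t\in\mathcal T_F.\tag{3}$$
*Moreover,*
$$\sum_{t\in\mathcal T_F,\ n(t)=n}m(t)\lesssim\frac{(1+\log n)^{d(F)-1}}{n}.\tag{4}$$

*Proof.* Put $S_1=\emptyset$ and consider only marginal cells occurring in $F$. For each $i_{S_k}$ choose a reference extension to $C_k$. By moving functions of $i_{S_k}$ into earlier cliques, for $k=K,\dots,2$, we can write $\log\lambda(i)=\theta_0+\sum_k\theta_k(i_{C_k})$ with $\theta_k=0$ at the reference extensions.

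We can also write $\lambda(i)=\lambda^+\prod_k\beta_k(i_{C_k}\mid i_{S_k})$, where the $\beta_k$ are conditional probabilities. The log odds of $\beta_k$ equal $\theta_k$ plus a function of $\theta_{k+1},\dots,\theta_K$. Likewise $\log\lambda^+$ equals $\theta_0$ plus a function of $\theta_1,\dots,\theta_K$. This change of variables is a triangular bijection with Jacobian one, and counting the variables gives $d(F)$.

Lebesgue measure becomes $d\lambda^+/\lambda^+$ times a product of Dirichlet measures with all parameters zero. Hence the integral in (3) is
$$\Gamma(n)\prod_{k=1}^K\frac{\prod_{i_{C_k}}\Gamma(t(i_{C_k}))}{\prod_{i_{S_k}}\Gamma(t(i_{S_k}))}=M(t).$$

Finally, the sum of $s/(s_1\cdots s_q)$ over positive integers with $s_1+\dots+s_q=s$ is at most $q(1+\log s)^{q-1}$. Applying this to the tables on $C_K,\dots,C_1$ in turn gives (4). □

### 2.3 Adjacent cells and forks

Let $\gamma(D)$ be the number of connected components of the subgraph induced by $D\subset\Delta$. Then
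$$\gamma(D)=\sum_{V:\,V\cap D\ne\emptyset}\epsilon_V.\tag{5}$$
Indeed, adding the clique $C_k$ never merges components, because $S_k$ is complete. It creates a new component exactly when $D$ meets $C_k$ but not $S_k$.

Suppose that $D(j,k)$ has $r$ components. Each $V$ meets at most one of them. Hence $Q=\langle j,k\rangle$ consists of the $2^r$ cells obtained from $j$ by copying $k$ on some of the components. We call $Q$ a *cube*. It has the following properties.

- The vectors $a_l$, $l\in Q$, are the vertices of an $r$-dimensional parallelepiped.
- The face model is the mutual independence model for a $2^r$ table.
- Two cells of $Q$ are adjacent exactly when they differ on one component.

If $l,l'$ are opposite vertices of $Q$, then $a_l+a_{l'}=a_j+a_k$. Therefore
$$u_lu_{l'}=u_ju_k\quad\text{on }\mathcal T_F\text{ whenever }j,k\in F.\tag{6}$$

The next proposition says that a fork generates either a square or a pyramid over a cube.

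**Proposition 2.1.** *Let $i$ be adjacent to two distinct cells $j,k$. Put $Q=\langle j,k\rangle$ and $r=\gamma(D(j,k))$. If $i\in Q$, then $r=2$. If $i\notin Q$, then*
$$a_i\notin\Theta_Q,\qquad \langle i,j,k\rangle=Q\cup\{i\},\qquad \gamma(D(i,j)\cup D(i,k))=1.$$

*Proof.* The first assertion is clear. Suppose $i\notin Q$, and put $F=\langle i,j,k\rangle$ and $D=D(i,j)\cup D(i,k)$. Since $\eta_Q\cdot a_i>0$, we have $a_i\notin\Theta_Q$ and $d(F)\ge r+2$.

The number of distinct elements among $i_V,j_V,k_V$ is one plus the number of unequal pairs, reduced by one if $V$ meets $D$. Lemma 2.1 and (5) thus give $d(F)=r+3-\gamma(D)$. Hence $\gamma(D)=1$ and $d(F)=r+2$.

By (5), $\gamma(D(i,l))$ is an affine function of $a_l$. Its average over $Q$ equals its average over $\{j,k\}$, which is one. So $i$ is adjacent to every cell of $Q$.

Let $l\in F\setminus Q$. Write $a_l=\alpha a_i+e$ with $e\in\Theta_Q$, where necessarily $\alpha\ne0$. Reading off a marginal cell of $i$ outside $\Omega_Q$ gives $\alpha=1$. Then $n(e)=0$, so $e$ is a combination of the edge vectors of the parallelepiped. There are therefore $l^*\in Q$ and $\varepsilon>0$ such that $a_{l^*}-\varepsilon e$ lies in the parallelepiped. This gives $\varepsilon a_l\le a_{l^*}+\varepsilon a_i$ coordinatewise. Thus $l\in\langle i,l^*\rangle=\{i,l^*\}$, and $l=i$. □

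## 3 Differences of Bayes risks

Fix a nonempty face $F$. We call a positive function $h$ on $\mathcal T_F$ *attainable* if
$$M(t)h(t)=\int_{\Theta_F}e^{\theta\cdot t}\,\tilde\pi(d\theta)$$
for a positive measure $\tilde\pi$. Equivalently, $mh$ is the restriction to $\mathcal T_F$ of the marginal $\int P_\theta\,d\pi$ of a possibly improper prior $\pi$ on the face model. By (1) and (2), the posterior mean of $\lambda(i)$ for $i\in F$ is then
$$u_i(t)\,h(t+a_i)/h(t).\tag{7}$$

Write $\nabla_ih(t)=h(t+a_i)-h(t)$, and define the *energy*
$$\mathcal E(h)=\sum_{t\in\mathcal T_F}\sum_{i\in B\cap F}w_i(t)\frac{(\nabla_ih(t))^2}{h(t)},\qquad w_i=mu_i^2.$$
We also use it for nonnegative $h$, with $0/0=0$. It is positively homogeneous and subadditive.

### 3.1 A sufficient condition for admissibility

The following lemma combines the method of Blyth [2] with the stepwise argument used in [4] and [15].

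**Lemma 3.1.** *Suppose that for every face $F$ meeting $B$ there are attainable functions $h_N$ such that $h_N\to1$ pointwise, $\mathcal E(h_N)\to0$, and, for each fixed $N$,*
$$\sum_{t\in\mathcal T_F,\ n(t)=n}m(t)h_N(t)=O\Big(\frac{1+\log n}{n}\Big).\tag{8}$$
*Then $B$ is admissible under $L_0$.*

*Proof.* Let $u+g$ have risk nowhere larger than that of $u$. The risk of $u$ is continuous in the means up to the boundary, since $0\le u_i\le n$. By Fatou's lemma the risk inequality holds in every face model.

We show that $g=0$ on $\mathcal T_F$ by induction on $|F|$. In the face model the contributions of the smaller faces cancel, so the inequality holds with both risks summed over $\mathcal T_F$ only. If $F\cap B=\emptyset$, the loss of $u$ is zero and the claim follows.

Otherwise let $h$ be attainable with $\sum mhn^2<\infty$. By (1), the restricted risk of $u$ has a finite integral under the corresponding prior. So does that of $u+g$, and hence $\sum mh|g|^2<\infty$. Integrating the risk inequality and using (7), we get
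$$\sum_tmh|g|^2\le2\sum_t\sum_{i\in B\cap F}mu_ig_i\nabla_ih,\qquad\text{and therefore}\qquad\sum_tmh|g|^2\le4\mathcal E(h).\tag{9}$$

Take $h=\rho(n)h_N$, where
$$\rho(n)=e^{-\sigma n}(1+n)^{-\tau}(1+\log(1+n))^{-\kappa},\qquad0<\sigma,\tau,\kappa<1.$$
The function $\rho$ is a positive mixture of exponentials in $n$, and multiplication by an exponential translates $\tilde\pi$. So $h$ is attainable. By (8), $\mathcal E(h)$ is at most $2\mathcal E(h_N)$ plus a constant depending on $N$ times
$$\sum_{n\ge1}n(1+\log n)\rho(n)\Big\{\sigma^2+\frac{\tau^2}{n^2}+\frac{\kappa^2}{n^2(1+\log n)^2}\Big\}.$$
Let $\sigma\to0$, then $\tau\to0$, and then $\kappa\to0$. The three terms are $O(\sigma^\tau\log(1/\sigma))$, $O(\tau^\kappa)$ and $O(\kappa)$, respectively. Thus $\sum mh_N|g|^2\le8\mathcal E(h_N)$. Letting $N\to\infty$ gives $g=0$. □

### 3.2 A sufficient condition for inadmissibility

The next lemma is a form of the necessary condition of Stein [18].

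**Lemma 3.2.**

(i) *Suppose that there are a face $F$ meeting $B$, a point $t_0\in\mathcal T_F$ and $c>0$ such that $\mathcal E(h)\ge ch(t_0)$ for all attainable $h$ vanishing at infinity. Then $B$ is inadmissible under $L_0$.*

(ii) *Suppose that there are $t_0\in\mathcal T$ and $c>0$ such that*
$$\sum_{t\in\mathcal T}\sum_{i\in B}u_i(t+a_i)\frac{(\nabla_ip(t))^2}{p(t)}\ge cp(t_0)$$
*for all positive $p$ vanishing at infinity. Then $B$ is inadmissible under $L_1$.*

*Proof.* Let $\pi$ be a finitely supported prior on the full model, and put $p=\int P_\theta\,d\pi$.

In case (i), $h=p/m$ is attainable. It vanishes at infinity, because $p$ decays faster than every power of $n$. Replacing $u_i(t)$ by the posterior mean (7) lowers the Bayes risk by $w_i(t)(\nabla_ih(t))^2/h(t)$.

In case (ii), (1) gives $\int\lambda(i)^{-1}P_\theta(t+a_i)\,d\pi=p(t)/u_i(t+a_i)$. Hence multiplying the estimate $u_i(t+a_i)$ by $p(t+a_i)/p(t)$ lowers the Bayes risk by $u_i(t+a_i)(\nabla_ip(t))^2/p(t)$.

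In both cases there is $c'>0$, independent of $\pi$, such that finitely many replacements lower the Bayes risk by at least $2c'p(t_0)$. The estimators which differ from $u$ at finitely many points form a convex set, on which the risk $\mathrm R$ is finite and convex. By the separating hyperplane theorem, for any finite set of parameters one of these estimators satisfies
$$\mathrm R(\theta,\hat\lambda)\le \mathrm R(\theta,u)-c'P_\theta(t_0)\tag{10}$$
on that set.

For fixed $\theta$, the set of all estimators satisfying (10) is closed under pointwise convergence, by Fatou's lemma. It is bounded in each coordinate, since $P_\theta(t)>0$. It is therefore compact. By the finite intersection property, one estimator satisfies (10) for all $\theta$. □

We shall verify these conditions by the method of random paths (see Lyons and Peres [14]). Give the edge $e=\{t,t+a_i\}$, $i\in B\cap F$, the weight $w(e)=w_i(t)$. If a random path crosses $e$ on average $\vartheta(e)$ times, define its *cost* as $\sum_e\vartheta(e)^2/w(e)$. Since $(\nabla_i\sqrt h)^2\le(\nabla_ih)^2/h$, the Cauchy–Schwarz inequality gives
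$$E\sum_{\text{edges crossed}}|\nabla\sqrt h|\le(\text{cost})^{1/2}\,\mathcal E(h)^{1/2}.\tag{11}$$
So a path of finite cost from $t_0$ to infinity establishes (i). The same holds for (ii) with the weights $u_i(t+a_i)$.

If a path is divided into pieces, and each edge can occur in only a bounded number of them, its cost is at most a constant times the sum of their costs.

## 4 Admissible sets of cells

**Theorem 4.1.** *Every nonempty subset of a level set without forks is admissible under $L_0$.*

The functions of small energy which we would like to use need not be attainable. The following lemma makes them attainable by a small correction.

**Lemma 4.1.** *Let $0<\varepsilon\le1/4$. Let $\varrho^*$ be a nonzero finite positive measure on the set of $z\in\mathbb C^\Omega$ satisfying*
$$|z\cdot a_l|^2\le\varepsilon\operatorname{Re}(z\cdot a_l)\quad\text{for all }l\in F.\tag{12}$$
*Let $\varrho$ be a signed measure with $|\varrho|\le\varrho^*$. Suppose that $H(t)=\int e^{-z\cdot t}\varrho(dz)$ is real and nonnegative on the real cone generated by $\{a_l:l\in F\}$. Then*
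$$H(t)+2\varepsilon\int e^{-\operatorname{Re}(z\cdot t)/4}\varrho^*(dz)$$
*is attainable.*

*Proof.* Put $z_l=z\cdot a_l$ and $k_z(\theta)=\exp\{-\sum_{l\in F}\lambda(l)(e^{z_l}-1)\}$. For real $z$, a translation in (3) gives
$$M(t)e^{-z\cdot t}=\int_{\Theta_F}e^{\theta\cdot t-\sum_{l\in F}\lambda(l)}k_z(\theta)\,d\theta.$$
Both sides are holomorphic where $|\operatorname{Im}z_l|<1$ for all $l\in F$, so the identity holds there. This region includes (12), which implies $|z_l|\le\varepsilon$.

Let $\mu=\sum_{l\in F}\lambda(l)a_l$ and $Y=\operatorname{Re}(z\cdot\mu)\ge0$. From $|e^{z_l}-1-z_l|\le|z_l|^2$ and (12) we obtain
$$|k_z-e^{-z\cdot\mu}|\le e^{-Y}(e^{\varepsilon Y}-1)\le\varepsilon Ye^{-3Y/4}\le2\varepsilon e^{-Y/2}\le2\varepsilon k_{\operatorname{Re}z/4}.$$
The last step uses $e^s-1\le2s$ on $[0,1]$. Therefore
$$\operatorname{Re}\int k_z\,d\varrho+2\varepsilon\int k_{\operatorname{Re}z/4}\,d\varrho^*\ge H(\mu)\ge0,$$
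and the left side is the required prior density. □

*Proof of Theorem 4.1.* An improvement on a subset extends to the whole set by keeping the MLE in the other cells. We may therefore assume that $B=\{l:\ell\cdot a_l=0\}$ for some $\ell\in\mathbb R^\Omega$, and that $B$ has no fork.

Fix a face $F$ meeting $B$, and put $d=d(F)$. The connected components of $B\cap F$ under adjacency are single cells or adjacent pairs. Each component $E$ is a face. On $\mathcal T_F$ put
$$y_E=\eta_E\cdot t,\qquad U=\sum_{l\in F\setminus B}u_l.$$
By (1), $\sum_{l\notin E}u_l\le y_E\le K\sum_{l\notin E}u_l$.

*Step 1: two inequalities.* Let $k$ belong to the component $E_0$, and let $E$ be another component. We claim that
$$nu_k\le3y_E^2,\qquad u_ky_{E_0}\lesssim nU.\tag{13}$$

Let $i\in E$. The cube $\langle i,k\rangle$ has dimension at least two. If it contains a second cell of $E$, its dimension is at least three, because that cell is adjacent to $i$ but not to $k$. In either case the cube has a pair of opposite vertices outside $E$, and (6) gives $u_iu_k\le y_E^2$. Since $n\le\sum_{i\in E}u_i+y_E$ and $u_k\le y_E$, the first inequality follows.

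For the second it suffices to show that $u_ku_l\le nU$ for $l\in F\setminus E_0$. This is clear if $l\notin B$. If $l\in B$, then $k$ has at least two neighbours in the cube $\langle k,l\rangle\subset F$. One of them is outside $B$, and (6) applies again.

*Step 2: the functions $h_N$.* Put $R=N^{2/3}$, $G(s)=(\sin s/s)^2$ and $q_E=e^{-y_E/N}$. Define
$$\psi=1-\prod_E(1-q_E),\qquad H=G(\ell\cdot t/R)\,\psi,\qquad H^*=\sum_{\mathcal A}\prod_{E\in\mathcal A}q_E^{1/4},$$
where $\mathcal A$ runs over the nonempty sets of components.

The function $G$ is the characteristic function of a probability distribution on $[-2,2]$. After expanding $\psi$, we see that $H$ is a signed mixture of the functions $e^{-z\cdot t}$ with
$$z=\frac1N\sum_{E\in\mathcal A}\eta_E+\frac{\sqrt{-1}\,\xi}{R}\,\ell,\qquad|\xi|\le2.$$
If $\operatorname{Re}(z\cdot a_l)=0$, then $l\in B$ and $z\cdot a_l=0$. Otherwise $\operatorname{Re}(z\cdot a_l)\ge1/N$ and $|z\cdot a_l|\lesssim1/R$. Thus (12) holds with some $\varepsilon\asymp N^{-1/3}$. By Lemma 4.1,
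$$h_N=H+2\varepsilon H^*$$
is attainable for large $N$. Clearly $h_N\to1$ pointwise.

*Step 3: condition (8).* We have $h_N\lesssim\sum_Eq_E^{1/4}$. Let $E=\{i,j\}$. Every $t\in\mathcal T_F$ can be written as $t'+sa_i+s'a_j$, where $t'$ is a sum of $b\le y_E$ vectors $a_l$ with $l\notin E$.

For $\omega\in\Omega_F$, the count $t(\omega)$ is within a factor $1+b$ of $\max\{1,sa_i(\omega)+s'a_j(\omega)\}$. By (5), the signs of the marginal cells common to $i$ and $j$ sum to zero. The signs of those belonging only to $i$ sum to one, and likewise for $j$. Hence
$$m(t)\le\frac{(1+b)^{|\Omega|}}{\max(1,s)\max(1,s')}.$$
The sum of this bound over $s+s'=n-b$ is $\lesssim(1+b)^{|\Omega|+1}(1+\log n)/n$. The number of possible $t'$ grows polynomially in $b$, whereas $q_E^{1/4}\le e^{-b/(4N)}$. This gives the bound required in (8). A single cell is treated in the same way, without $s'$.

*Step 4: the energy of the correction.* Let $k\in B\cap F$. A term of $H^*$ changes under $t\mapsto t+a_k$ only if it contains a factor $q_E^{1/4}$ with $k\notin E$. Its contribution to the energy at $(t,k)$ is then $\lesssim m(u_k/N)^2q_E^{1/4}$. By $u_k\le y_E$ and (13), this is $\lesssim m\min(1,N^2/n^2)$. Therefore (4) gives
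$$\mathcal E(H^*)\lesssim(\log N)^d.$$

*Step 5: the energy of $H$.* For $k\in E_0$, both $G(\ell\cdot t/R)$ and $q_{E_0}$ are unchanged by adding $a_k$. Since $\psi\ge q_E$ for every $E$,
$$u_k^2\frac{(\nabla_k\psi)^2}{\psi}\lesssim\sum_{E\ne E_0}\frac{u_k^2}{N^2}(1-q_{E_0})^2q_E.\tag{14}$$
As in Step 4, the right side is $\lesssim N^2/n^2$. So the points with $n>N^2$ contribute $o(1)$ to $\mathcal E(H)$.

By (13) we also have
$$\frac{u_k}{N}q_E\lesssim\frac Nn,\qquad\frac{u_k}{N}(1-q_{E_0})\lesssim\frac{nU}{N^2}.$$
Thus (14) is $\lesssim U/N$, and
$$\mathcal E(H)\lesssim o(1)+\frac1N\sum_{l\in F\setminus B}\ \sum_{n(t)\le N^2}m(t)u_l(t)G(\ell\cdot t/R).$$

Fix $l\in F\setminus B$, and divide $\mathcal T_F$ into maximal half-lines $\{t'+sa_l:s=0,1,\dots\}$. At an initial point $t'$ some marginal count of $l$ equals one, so $u_l(t')\le1$. By (2), $mu_l\le m(t')$ on the whole half-line. Since $\ell\cdot a_l\ne0$, the sum of $G(\ell\cdot t/R)$ over the half-line is $\lesssim R$. Summing over $t'$ and using (4), we obtain
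$$\mathcal E(H)\lesssim o(1)+(R/N)(\log N)^d.$$

Consequently $\mathcal E(h_N)\le\mathcal E(H)+2\varepsilon\mathcal E(H^*)\to0$, and Lemma 3.1 completes the proof. □

## 5 Inadmissible sets of cells

We use two random objects.

A *random ray* in $\mathbb Z^r$ passes through the points $(s,\lceil\xi_2s\rceil,\dots,\lceil\xi_rs\rceil)$, $s=0,1,\dots$, by increasing unit steps. Here the $\xi_q$ are independent and uniform on $[1,2]$. It visits a given point with first coordinate $s\ge1$ with probability $\lesssim s^{1-r}$.

Let $A_\nu$ be the set of integers in $[\exp(2^\nu),\exp(2^{\nu+1}))$. The variables $X_\nu,Y_\nu,Y'_\nu$, $\nu\ge0$, are independent of each other and of the ray. Each takes the value $s\in A_\nu$ with probability proportional to $1/s$. This probability is $\asymp2^{-\nu}/s$.

### 5.1 The normalized squared error loss

**Theorem 5.1.** *A set $B$ is admissible under $L_1$ if and only if $|B|=1$.*

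*Proof.* For one cell, $L_0$ and $L_1$ order estimators in the same way. A single cell is a level set, so Theorem 4.1 applies.

Let $i,j\in B$ be distinct, and let $t=sa_i+s'a_j$ follow a random ray in $\mathbb Z^2$. Apart from a bounded initial part, all marginal counts of $i$ and $j$ are $\asymp n$, so the weights $u_i$ and $u_j$ are $\asymp n$. There are $O(n)$ possible edges at total count $n$, and each is crossed with probability $O(1/n)$. The cost is $\lesssim\sum_nn^{-2}<\infty$, and Lemma 3.2 (ii) applies. □

### 5.2 The squared error loss

**Theorem 5.2.** *If $B$ contains a fork, it is inadmissible under $L_0$.*

We need two lemmas. The first uses an ordinary random path. In the second the path is also allowed to jump.

**Lemma 5.1.** *Let $F$ be a face, and let $l_1,\dots,l_r,j,k\in B\cap F$ have linearly independent vectors. Suppose that*
$$t=\sum_qs_qa_{l_q}+ya_j+za_k\in\mathcal T_F$$
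*for all positive integer coefficients. Suppose also that, when $s_q\asymp s_1\ge\max(y,z)$ for all $q$,*
$$m\asymp\frac1{s_1^ryz},\qquad u_{l_q}\asymp s_1,\qquad u_j\asymp y,\qquad u_k\asymp z.$$
*Then $B$ is inadmissible under $L_0$.*

*Proof.* After a bounded initial part, the path runs through stages $\nu=1,2,\dots$. In stage $\nu$ it moves $(s_1,\dots,s_r)$ along a random ray from $s_1=X_\nu$ to $s_1=X_{\nu+1}$. It then moves $y$ from $Y_{\nu-1}$ to $Y_\nu$, and $z$ from $Y'_{\nu-1}$ to $Y'_\nu$.

In this stage an edge at $t$ in the direction $a_{l_q}$, $a_j$ or $a_k$ is crossed with probability at most a constant times
$$\frac{4^{-\nu}}{s_1^{r-1}yz},\qquad\frac{4^{-\nu}}{s_1^rz},\qquad\frac{4^{-\nu}}{s_1^ry},$$
respectively. In each case $\vartheta^2/w\lesssim16^{-\nu}/(s_1^ryz)$. The logarithms of all coordinates are $O(2^\nu)$, so the stage costs $\lesssim16^{-\nu}8^\nu$. Each edge can occur in a bounded number of stages. Hence the total cost is finite. □

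**Lemma 5.2.** *Let $i,j,k\in B$ be as in Proposition 2.1, with $i\notin Q$. Then $B$ is inadmissible under $L_0$.*

*Proof.* Let $F=Q\cup\{i\}$. Since $a_i\notin\Theta_Q$, the face model consists of one Poisson count $s$ with a free mean and an independent $2^r$ table under mutual independence.

Let $v$ be the total of that table. Let $y_q$ and $z_q=v-y_q$ be its $q$th margin, at the levels of $j$ and $k$ respectively. The points of $\mathcal T_F$ are the triples $(s,y,z)$ of this form with all entries positive. Adding $a_i$ raises $s$ by one, adding $a_j$ raises all $y_q$ by one, and adding $a_k$ raises all $z_q$ by one.

Both $Z$ and the integral (3) factor over the two parts of the face model. With (2) this gives
$$M\propto\frac{\Gamma(s)\prod_q\Gamma(y_q)\Gamma(z_q)}{\Gamma(v)^{r-1}},\qquad m\propto\frac{v^{r-1}}{s\prod_qy_qz_q},$$
$$u_i=s,\qquad u_j=v^{1-r}\prod_qy_q,\qquad u_k=v^{1-r}\prod_qz_q.$$
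If $r=1$, Lemma 5.1 applies with $l_1=i$. Assume $r\ge2$, and let $h$ be attainable and vanish at infinity.

*Step 1: sheets.* For a positive integer vector $\zeta$ put $\Pi(\zeta)=\prod_q\zeta_q$. The *sheet* $(j,\zeta)$ consists of the points with $z=\zeta$ and $v\ge2\max_q\zeta_q$. The sheet $(k,\zeta)$ is defined in the same way with $y=\zeta$.

On a sheet, $s$ and $v$ can each be changed by unit steps along edges. The weights of these two kinds of steps are at least constant multiples of
$$\frac{s}{v\,\Pi(\zeta)}\qquad\text{and}\qquad\frac{v}{s\,\Pi(\zeta)},\tag{15}$$
respectively.

*Step 2: the path.* Put $R_p=16^{2^p}$ and $\nu_p=2^p\nu_0$ for $p\ge0$. The integer $\nu_0$ will be chosen later. Start at the point $t_0$ with $s=1$, $v=4R_0$ and $z=(1,\dots,1)$, and move $s$ to $X_{\nu_0}$. Stage $\nu\ge\nu_0$ begins with $s=X_\nu$ and has three parts:

- (a) if $\nu=\nu_p$ for some $p$, change the sheet as described below;
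- (b) move $v$ to $Y_\nu$ within the current sheet;
- (c) move $s$ to $X_{\nu+1}$.

Before the change at $\nu_p$ the current sheet will satisfy $\max_q\zeta_q\le2R_p$. First move within it to $v=4R_p$, and call the resulting margins $(y^\circ,z^\circ)$. Next add each of $a_j$ and $a_k$ a total of $R_{p+1}^3$ times.

Draw independent integers $b_1,\dots,b_r\in[4R_p,R_{p+1}]$ with probabilities proportional to $1/b_q$. From the current point $t=(s,y,z)$, *jump* to whichever of
$$t^+=(s,y-b,z+b),\qquad t^-=(s,y+b,z-b)$$
has the larger value of $h$, taking $t^+$ in a tie.

From $t^+$, subtract $a_k$ a total of $R_{p+1}^3$ times, which leads to the sheet $(j,z^\circ+b)$. From $t^-$, do the same with $a_j$, which leads to the sheet $(k,y^\circ+b)$. The new index satisfies $\max_q\zeta_q\le2R_{p+1}$, as required for the next change.

*Step 3: the jumps lose little.* Since $Mh$ is a Laplace transform,
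$$(Mh)(t)^2\le(Mh)(t^+)\,(Mh)(t^-).$$
For integers $\alpha\ge R_{p+1}^3$ and $1\le\beta\le R_{p+1}$,
$$\frac{\Gamma(\alpha)^2}{\Gamma(\alpha+\beta)\Gamma(\alpha-\beta)}\ge\Big(1-\frac\beta\alpha\Big)^\beta\ge1-\frac1{R_{p+1}}.$$
So the jump multiplies $h$ by at least $(1-1/R_{p+1})^r$. Put $\kappa=\prod_{p\ge0}(1-1/R_{p+1})^{r/2}>0$. Since $h\to0$ along the path,
$$\kappa\sqrt{h(t_0)}\le\sum_{\text{edges crossed}}|\nabla\sqrt h|,\tag{16}$$
where the jumps are not counted as edges. By (11) and Lemma 3.2 (i), it remains to bound the cost independently of $h$.

*Step 4: the cost.* Condition on all $X_\nu$, all $Y_\nu$ and the earlier draws of $b$. The sheet chosen at $\nu_p$ then determines $b$, and $b_q\ge\zeta_q/2$. Whatever $h$ is, a given sheet therefore has conditional probability
$$\lesssim\frac1{\Pi(\zeta)(\log R_p)^r}.$$

Consider parts (b) and (c) of stage $\nu$, and the first move of part (a). Apart from a bounded initial part of the path, their sheets were chosen at an index $p$ with $\log R_p\asymp\nu$. In these moves a given step in $v$ or in $s$ has probability at most a constant times
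$$\frac{2^{-\nu}\nu^{-r}}{s\,\Pi(\zeta)}\qquad\text{or}\qquad\frac{2^{-\nu}\nu^{-r}}{v\,\Pi(\zeta)},$$
respectively. Here $\log s$ and $\log v$ are $O(2^\nu)$, and $\log\zeta_q=O(\nu)$. By (15) these moves cost
$$\lesssim4^{-\nu}\nu^{-2r}\sum_{s,v,\zeta}\frac1{sv\,\Pi(\zeta)}\lesssim\nu^{-r}.$$
This is summable because $r\ge2$.

The other edges of the change at $\nu_p$ have $s=X_{\nu_p}$ and $v\le3R_{p+1}^3$. Each has $\vartheta\lesssim2^{-\nu_p}/s$. The number of possible $(y,z)$ and the quantity $1/(sw(e))$ are bounded by constant multiples of fixed powers of $R_p$. These edges thus cost
$$\lesssim R_p^{\,c_r}2^{-\nu_p}=(16^{c_r}2^{-\nu_0})^{2^p},$$
where $c_r$ depends only on $r$. This is summable if $\nu_0>4c_r$.

Stage $\nu$ has $s\in A_\nu\cup A_{\nu+1}$, so each edge can occur in a bounded number of pieces. The total cost is therefore bounded independently of $h$. □

*Proof of Theorem 5.2.* Let $i\in B$ be adjacent to distinct cells $j,k\in B$. By Proposition 2.1 and Lemma 5.2, only the case in which $F=\langle j,k\rangle$ is a square containing $i$ remains. At $t=sa_i+ya_j+za_k$ the margins of this $2\times2$ table are $(s+z,y)$ and $(s+y,z)$. Hence
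$$m=\frac n{yz(s+y)(s+z)},\qquad u_i=\frac{(s+y)(s+z)}n,\qquad u_j=\frac{y(s+y)}n,\qquad u_k=\frac{z(s+z)}n.$$
Lemma 5.1 applies with $r=1$ and $l_1=i$. □

### 5.3 A Stein effect which unbiased risk estimates do not detect

By (1), the unbiased estimate of $\mathrm R(\theta,u+g)-\mathrm R(\theta,u)$ under $L_0$ is
$$\Phi_g(t)=\sum_{l\in B}\big\{g_l(t)^2+2u_l(t)\big(g_l(t)-g_l(t-a_l)\big)\big\}.$$
The usual way to prove dominance, followed in [6, 10, 16], is to make such an estimate nonpositive at every point. For pyramids with $r\ge2$ this is impossible.

**Proposition 5.1.** *Let $B=\{i,j,k\}$ be as in Proposition 2.1, with $i\notin Q$ and $r\ge2$. If $\Phi_g\le0$ on $\mathcal T$, then $g=0$.*

*Proof.* By (5) and Proposition 2.1, the sum of the signs of the marginal cells belonging to exactly a given subset of $B$ is as follows.

| Subset | $\{i\}$ | $\{j\}$ | $\{k\}$ | $\{j,k\}$ | other nonempty subsets |
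|---|---|---|---|---|---|
| Sum | $1$ | $r$ | $r$ | $1-r$ | $0$ |

In particular, each of the three cells has a marginal cell not shared with the other two.

We argue by induction on the faces. If $F\cap B=\emptyset$, then $\Phi_g=|g|^2$ on $\mathcal T_F$. Otherwise let $\mathcal L$ be the intersection of $\mathcal T_F$ with a coset of $\sum_{l\in B\cap F}\mathbb Za_l$. The coefficients are bounded below on $\mathcal L$, because of the unshared marginal cells. So its points can be written as $t_1+\sum_{l\in B}s_la_l$, with a fixed vector $t_1$, integers $s_l\ge1$, and $s_l=1$ for $l\notin F$.

With constants depending on $\mathcal L$, the table gives
$$m\asymp\frac{(s_j+s_k)^{r-1}}{s_i(s_js_k)^r}\lesssim\frac1{s_i(s_j+s_k)\min(s_j,s_k)^2}.$$
The sum of $m$ over the points of $\mathcal L$ with total count $n$ is therefore $\lesssim(1+\log n)/n$.

Let $\varphi\ge0$ be nonincreasing with finite support, and put $h=\varphi(n)^2\,1_{\mathcal L}$. Multiply $\Phi_g\le0$ by $mh$ and sum by parts, using (2) and the fact that $g=0$ on the smaller faces. This gives (9), and hence
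$$\sum_{\mathcal L}m\varphi^2|g|^2\lesssim\sum_{n\ge1}n(1+\log n)(\varphi(n+1)-\varphi(n))^2.$$
Since $\sum_n1/(n(1+\log n))=\infty$, we can let $\varphi\to1$ pointwise while the right side tends to zero. Thus $g=0$ on $\mathcal L$. □

**Remark 5.1.** The proof shows that the networks with weights $w_l$ are recurrent. The analogy with [3, 11, 12] would then suggest admissibility, contrary to Theorem 5.2. The reason is that $Mh$ must be log-convex in all directions, including those in which the network has no edges. The jumps in Lemma 5.2 use this constraint.

## 6 Classification and examples

**Theorem 6.1.** *Suppose that one of the following holds:*

(i) *$B$ is a level set;*

(ii) *$|B|\le3$;*

(iii) *$\mathcal G$ has at most two cliques.*

*Then $B$ is admissible under $L_0$ if and only if it contains no fork.*

*Proof.* By Theorems 4.1 and 5.2, it suffices to show that a set $B$ without forks lies in a level set without forks. In case (i) there is nothing to prove.

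(ii) The set $\bar B=\{l:a_l\in\operatorname{span}\{a_i:i\in B\}\}$ is a level set, defined by a generic vector orthogonal to that span. Since $n(a_l)=1$, the vectors of its cells lie in the affine hull of those of $B$. This hull projects injectively onto some set of $|B|-1$ coordinates, and each coordinate of $a_l$ is $0$ or $1$.

So either $\bar B=B$, or $|B|=3$ and $\bar B=\{i,j,k,l\}$ with $a_i+a_l=a_j+a_k$. In the second case the diagonals of this parallelogram are not adjacent pairs, and opposite sides have the same disagreement set. If $\bar B$ had a fork, all four sides would be adjacent pairs, and $B$ would be a fork.

(iii) By (ii) we may assume $|B|\ge4$. With one clique all cells are adjacent, so there must be two cliques, say with separator $S$. Call $i_{C_1\setminus S}$, $i_{C_2\setminus S}$ and $i_S$ the row, column and layer of $i$.

Cells in different layers are adjacent. Among three cells not all in one layer, one lies in a different layer from both others. So $B$ lies in one layer. Within a layer, two cells are adjacent exactly when they share a row or a column.

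Regard $B$ as a bipartite graph on the rows and columns. Each component has at most two edges and is therefore complete bipartite. Give the components, including isolated vertices, distinct labels in $(0,1)$. Then $B$ is the zero set of
$$\text{label of the row}-\text{label of the column}+1[\text{the layer is not that of }B],$$
which is a sum of clique functions. □

The following examples refer to $L_0$.

**Example 6.1.** In a two-way table under independence, $B$ is admissible exactly when every component of its bipartite graph has at most two edges. In particular, the estimates $x_{q+}x_{+q}/x_{++}$ of the diagonal means of an $I\times I$ table are jointly admissible for every $I$. The largest admissible sets in this table have $\lfloor4I/3\rfloor$ cells.

**Example 6.2.** Under mutual independence of $J$ variables, adjacent cells differ in exactly one variable. So every nonempty score group $\{i:\sum_\delta i_\delta=c\}$ is admissible. In a $2^J$ table this gives an admissible set of $\binom J{\lfloor J/2\rfloor}$ cells.

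**Example 6.3.** In the $2\times2\times2$ table with cliques $\{1,3\}$ and $\{2,3\}$, take
$$i=(1,1,2),\qquad j=(1,1,1),\qquad k=(2,2,1).$$
This is a fork with $r=2$ and $i\notin Q$. The MLE of these three means is inadmissible by Theorem 5.2. By Proposition 5.1, no other estimator based on $t$ has an unbiased risk estimate which is everywhere at most that of the MLE.

**Remark 6.1.** Some hypothesis is needed in Theorem 6.1. Consider mutual independence of $J\ge5$ variables with levels $0,1$, and let $B$ consist of the cells with even sum. No two of them are adjacent. Let $F$ be the face on which all variables after the fifth are zero, and take
$$l_1,\dots,l_4=00000,\ 01100,\ 10100,\ 11000,\qquad j=10010,\qquad k=10001.$$
In the region of Lemma 5.1, two of the ten one-way counts of the first five variables equal $y$ and $z$, and the other eight are $\asymp s_1$. The lemma applies with $r=4$, so $B$ is inadmissible.

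We have no general criterion for sets which contain no fork but whose smallest enclosing level set does. The cells with even sum for $J=3$ and $J=4$ are examples not decided here. Also, the dominating estimators of Section 5 are obtained by compactness and are not explicit.
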